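\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\usr}{\mathsf{u}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\ideas}{\mathsf{ideas}}
\newcommand{\scrub}{\mathsf{scrub}}
\newcommand{\subsim}{\mathsf{SubSim}}
\newcommand{\train}{\mathsf{Train}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{One Event per Clean Room:\\A Simpler Proof that Differential Privacy Protects Blameless Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does differentially private training keep a careful user from copying? Cohen \cite{Coh25} proves that a $\beta$-blameless user of an $(\eps,\delta)$-private model copies with probability at most $(e^\eps N+1)\beta+N\delta$, provided the dataset is \emph{golden} and gives access to $N$ copyrighted works. This paper gives a simpler proof. The events that define blamelessness already cover every way of copying, so it suffices to apply privacy to each one and add. The argument needs no auxiliary proposition, and for $N\ge1$ it gives the smaller bound $N(e^\eps\beta+\delta)$. We show that this value is attained whenever the original bound is at most one. We also reduce the proof of the companion theorem, that \emph{tainted} algorithms are not clean, to one use of the pigeonhole principle.
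\end{abstract}

\section{Introduction}

A novelist drafts a chapter with a generative model. She is careful: for any copyrighted book, she would be unlikely to reproduce it had the model been trained without it. But the model she actually uses was trained on many such books. Cohen's main theorem \cite[Theorem~8.2]{Coh25} bounds her real risk when training is differentially private (DP) and the data are suitably deduplicated. Our question is: \textbf{What is the most direct route from her counterfactual care to her real safety?}

The original proof separates copyrighted works into two kinds. Works to which the dataset gives access are handled one at a time using DP. All other works are handled together, by a proposition that transfers blamelessness to the real world without DP. The two estimates are then added.

This separation is unnecessary. Blamelessness is stated in terms of one event per clean room, and each of these events already includes all works of the second kind. If the events are left whole, one estimate does the entire job.

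\paragraph{Our contributions} We use the definitions of \cite{Coh25} unchanged and rely on none of its results.
\begin{enumerate}
\item \textbf{We prove the main theorem with a single estimate} (Section~\ref{sec:dp}). The original proof is already short, and ours uses the same basic tools. We remove its decomposition of the copying event, its auxiliary proposition, and the additive $\beta$ that they cost.

\item \textbf{We show that the simpler proof loses nothing} (Section~\ref{sec:tight}). Its bound holds with equality in an example, throughout the range where the original bound is nontrivial.

\item \textbf{We give a short proof that tainted algorithms are not clean} (Section~\ref{sec:tainted}). A dataset with one entry replaces the counting argument over $m^n$ datasets in \cite[Appendix~D]{Coh25}.
\end{enumerate}

\paragraph{A reader's guide} Section~\ref{sec:defs} recalls the definitions, and Section~\ref{sec:dp} contains the whole proof of the main theorem. Sections~\ref{sec:tight} and~\ref{sec:tainted} are supplements and can be read in either order.

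\paragraph{Related work}
The closest work is \cite{Coh25}, which contains the only earlier proof of the theorem that we know. The framework is due to Cohen, as is the plan of combining DP with a union bound over accessible works. Our change is the choice of events.

Bounding the chance of copying by comparison with a model trained without the work goes back to the near access-freeness of Vyas, Kakade, and Barak \cite{VKB23}. In the privacy literature, Balle, Cherubin, and Hayes \cite{BCH22} bound the probability of reconstructing one training record in terms of a prior baseline. Che, Xu, and Yuan \cite{CXY26} give such bounds for adaptive extraction, along with mechanisms that attain them. Those results concern a single secret drawn from a prior, whereas Section~\ref{sec:tight} attains the DP inequality for $N$ fixed works at once. Our example is a variant of randomized response \cite{War65}.

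The pigeonhole step in Section~\ref{sec:tainted} appears in \cite[Claim~5.3 and Lemma~D.2]{Coh25} and is familiar from packing arguments \cite{HT10}. We observe that it suffices on its own.

\subsection{Notation}
Works form a countable set $\W$, and those in copyright form a subset $\C$. A dataset $D\in\W^*$ is a finite list of works. A training algorithm $\train$, possibly randomized, turns a dataset into a model $p$, which answers each prompt with a random work. A user $\usr$ receives auxiliary input $\aux$, queries $p$, and outputs a work $\usr^p(\aux)$.

Three legal notions are taken as given. The set $\subsim(w)$ consists of the works substantially similar to $w$, including $w$ itself, and $\subsim(W)=\bigcup_{w\in W}\subsim(w)$. The string $\ideas(w)$ describes the unprotected ideas of $w$. Finally, a reflexive relation, ``$w'$ \emph{stems from} $w$,'' records copyright dependencies.

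\section{Clean rooms and blameless users}
\label{sec:defs}

This section collects the definitions from \cite{Coh25} that the main theorem needs.

\begin{definition}[Scrubbing; golden datasets]
The dataset $\scrub(D,c)$ is obtained from $D$ by deleting every entry that stems from $c$. Set
\[
\C_D=\{c\in\C:\scrub(D,c)\ne D\},\qquad \C_{-D}=\C\setminus\C_D,\qquad N_D=|\C_D|.
\]
We call $D$ \emph{golden} if, for each $c\in\C$, at most one entry of $D$ stems from $c$.
\end{definition}

\begin{definition}[Real and clean-room distributions]
For an event $E\subseteq\W$, let
\[
\tau(E;\aux)=\Pr_{p\gets\train(D)}[\usr^p(\aux)\in E],
\qquad
\tau_{-c}(E;\aux)=\Pr_{p\gets\train(\scrub(D,c))}[\usr^p(\aux)\in E].
\]
Both probabilities include the randomness of the user and of the model's answers.
\end{definition}

\begin{definition}[$\beta$-blameless; $(\kappa,\beta)$-clean]
\label{def:blameless}
For $c\in\C$, write
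\[
A_c=\subsim(\C_{-D}\cup\{c\}).
\]
A user is \emph{$\beta$-blameless} for $D$, $\C$, and $\train$ if $\tau_{-c}(A_c;\aux)\le\beta$ for every $c\in\C$ and every $\aux$. The algorithm $\train$ is \emph{$(\kappa,\beta)$-clean} if $\tau(\subsim(\C);\aux)\le\kappa$ for every $\C$, $D$, $\beta$-blameless user, and $\aux$. It is clean \emph{for} a class of datasets if this holds whenever $D$ is in the class.
\end{definition}

\section{Differential privacy protects blameless users}
\label{sec:dp}

The only fact about DP that we use is post-processing (Appendix~\ref{app:dp}): if $\train$ is $(\eps,\delta)$-DP and scrubbing $c$ deletes exactly one entry, then $\tau(E;\aux)\le e^\eps\tau_{-c}(E;\aux)+\delta$ for every $E$.

\begin{theorem}
\label{thm:main}
Let $\train$ be $(\eps,\delta)$-DP, let $D$ be golden, and let $\usr$ be $\beta$-blameless, where $\eps,\delta,\beta\ge0$. For every $\aux$,
\[
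\tau(\subsim(\C);\aux)\le
\begin{cases}
N_D\,(e^\eps\beta+\delta)&\text{if }N_D\ge1,\\
\beta&\text{if }N_D=0.
\end{cases}
\]
In particular, $\train$ is $(\kappa,\beta)$-clean for golden datasets $D$ whenever $\kappa\ge(e^\eps N_D+1)\beta+N_D\delta$.
\end{theorem}

\begin{proof}
Fix $\aux$ and drop it from the notation. If $N_D\ge1$, the sets $\C_{-D}\cup\{c\}$ with $c\in\C_D$ cover $\C$, so the corresponding events $A_c$ cover $\subsim(\C)$. Since $D$ is golden, scrubbing any such $c$ deletes exactly one entry. The union bound, DP, and blamelessness give, in turn,
\[
\tau(\subsim(\C))
\;\le\;\sum_{c\in\C_D}\tau(A_c)
\;\le\;\sum_{c\in\C_D}\bigl(e^\eps\tau_{-c}(A_c)+\delta\bigr)
\;\le\;N_D\,(e^\eps\beta+\delta).
\]
If $N_D=0$, the claim is the definition of blamelessness, as $\tau_{-c}=\tau$ and $A_c=\subsim(\C)$ for any $c\in\C$. (If $\C$ is empty, so is the event.)
\end{proof}

The last sentence of Theorem~\ref{thm:main} is \cite[Theorem~8.2]{Coh25}. Its threshold for $\kappa$ is the sum of our two bounds, so it dominates each.

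\begin{remark}[Where did the extra $\beta$ go?]
The original proof bounds $\tau(\subsim(\C_{-D}))$ separately, at a cost of $\beta$ \cite[Proposition~8.3]{Coh25}. It then uses $\tau_{-c}(\subsim(c))\le\beta$ for each $c\in\C_D$. But blamelessness gives that same bound for the larger event $A_c$. The works in $\C_{-D}$ are therefore paid for by any one term of the sum.
\end{remark}

\section{The bound is attained}
\label{sec:tight}

This section shows that all three inequalities in the proof can be equalities at once. The numerical hypothesis below says exactly that the bound of \cite{Coh25} is at most one.

\begin{theorem}
\label{thm:tight}
Let $N\ge1$ and $\eps,\delta,\beta\ge0$ satisfy $(e^\eps N+1)\beta+N\delta\le1$. Let $c_0,\dots,c_N$ be works, none of which is substantially similar to or stems from another. Take $\C=\{c_1,\dots,c_N\}$ and $D=(c_1,\dots,c_N)$, so that $D$ is golden and $N_D=N$. There are an $(\eps,\delta)$-DP algorithm and a $\beta$-blameless user such that, for every $\aux$,
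\[
\tau(\subsim(\C);\aux)=N(e^\eps\beta+\delta).
\]
\end{theorem}

\begin{proof}
Put $a=e^\eps\beta+\delta$, so that $a\ge\beta$ and $1-Na\ge\beta$. On a dataset $S$, the algorithm draws one work $z$ and returns the model that answers every prompt with $z$. For $1\le i\le N$, it draws $c_i$ with probability $a$ if $c_i\in S$ and with probability $\beta$ otherwise. The remaining mass, at least $1-Na\ge\beta$, goes to $c_0$. Thus each of the $N+1$ outcomes always has probability at least $\beta$.

Inserting or deleting an entry either changes nothing or moves mass $a-\beta$ between $c_0$ and one other outcome. An event that gains probability contains the outcome receiving this mass, so its initial probability $q$ is at least $\beta$. Its new probability is
\[
q+(a-\beta)=q+(e^\eps-1)\beta+\delta\le e^\eps q+\delta.
\]
Hence the algorithm is $(\eps,\delta)$-DP.

The user makes one query and outputs the answer. Here $\C_{-D}=\emptyset$ and $c_i\notin\scrub(D,c_i)$, so $\tau_{-c_i}(A_{c_i};\aux)=\beta$ for $1\le i\le N$. The user is therefore $\beta$-blameless, and $\tau(\subsim(\C);\aux)=Na$.
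\end{proof}

\section{Tainted algorithms are not clean}
\label{sec:tainted}

Cohen also shows that cleanness rules out the following kind of failure.

\begin{definition}[Tainted training \cite{Coh25}]
An algorithm $\train$ is \emph{tainted} if a single user achieves $\tau(\subsim(D);\ideas(w))>0.99$ for every dataset $D$ and every $w\in D$.
\end{definition}

The hypothesis of \cite[Theorem~7.8]{Coh25} is an $m\times n$ array of works with $n\ge1$ and $m\ge n/\beta$. Within each column, the works have the same ideas and pairwise disjoint similarity sets. We need only one column, so the next theorem implies the original. The restriction $\kappa\le0.99$ is implicit there and is used in the last line of its proof.

\begin{theorem}
\label{thm:tainted}
Let $0<\beta<1$ and $\kappa\le0.99$. Suppose $m\ge1/\beta$ works $w_1,\dots,w_m$ have the same ideas $\id$, and the sets $\subsim(w_i)$ are pairwise disjoint. Then no tainted algorithm is $(\kappa,\beta)$-clean, even for golden datasets.
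\end{theorem}

\begin{proof}
Let $\usr$ witness that $\train$ is tainted, and let $\usr'$ discard its input and run $\usr$ on $\id$. Let $\mu$ be the output distribution of $\usr'$ when the model is trained on the empty dataset. By disjointness, $\mu(\subsim(w_i))\le1/m\le\beta$ for some $i$.

Take $\C=\{w_i\}$ and the golden dataset $D=(w_i)$. Both $\scrub(D,w_i)$ and $\C_{-D}$ are empty, so the last inequality says that $\usr'$ is $\beta$-blameless. By taintedness, its real output lies in $\subsim(\C)$ with probability greater than $0.99\ge\kappa$.
\end{proof}

\begin{remark}[Larger witnesses]
The original proof produces a dataset with $n$ entries, although the theorem does not ask for one. Averaging recovers this too. Given the array $(w_{i,j})$ and $x\in\{1,\dots,m\}^n$, let $D$ and $\C$ both consist of $w_{x_1,1},\dots,w_{x_n,n}$. Assume, as that proof does, that scrubbing an entry deletes no other entry. Define $\usr'$ using the ideas of the first column, and let $b_j(x)$ be its probability of landing in $\subsim(w_{x_j,j})$ once entry $j$ is scrubbed. The scrubbed dataset does not depend on $x_j$, so disjointness gives $\mathbb{E}[b_j(x)]\le1/m$ for uniform $x$. Some $x$ therefore has $\sum_j b_j(x)\le n/m\le\beta$. For this $x$, the user $\usr'$ is $\beta$-blameless and still copies with probability greater than $0.99$.
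\end{remark}

\section{Discussion}

How careful must the novelist be? Suppose she knows only that training is $(\eps,\delta)$-DP and that the dataset is golden with $N_D=N\ge1$. Suppose also that she tolerates risk $\kappa$, where $N\delta\le\kappa<1/2$. By Theorem~\ref{thm:main}, it suffices to be $\beta$-blameless for
\[
\beta=e^{-\eps}\left(\frac{\kappa}{N}-\delta\right).
\]
No larger value suffices. For slightly larger $\beta$ we have $\kappa<N(e^\eps\beta+\delta)\le1/2$ and hence $\beta\le1/2$. Theorem~\ref{thm:tight} then supplies a $\beta$-blameless user whose risk exceeds $\kappa$, and that user stays blameless as $\beta$ grows.

Cohen suggests that further assumptions on similarity and ideas could reduce the linear dependence on $N$ \cite[Remark~8.4]{Coh25}. Theorem~\ref{thm:tight} shows that some further assumption is necessary.

\appendix

\section{Background on differential privacy}
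\label{app:dp}

\begin{definition}[$(\eps,\delta)$-DP \cite{DMNS06,DR14}]
An algorithm $\train$ is \emph{$(\eps,\delta)$-DP} if
\[
\Pr[\train(D)\in S]\le e^\eps\Pr[\train(D')\in S]+\delta
\]
for every measurable set $S$ of models, whenever $D'$ results from adding one entry to $D$ or removing one.
\end{definition}

Post-processing \cite[Proposition~2.1]{DR14} says that the same inequality holds for any randomized function of the model, and in particular for $\usr^p(\aux)$. To see this, fix the user's coins and the coins used to sample the model's answers. The condition $\usr^p(\aux)\in E$ then defines a set $S$ of models. Apply the definition to $S$ and average over the coins. Taking $D'=\scrub(D,c)$ gives the inequality used in Section~\ref{sec:dp}.

\end{document}
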